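# A regression proof of the limit theory for exponentially tilted heavy tails

Claude

*Autonomous unpublished manuscript*

## Summary

Fithian & Wager (2015) estimate the mean of a heavy-tailed population by exponentially tilting the tail of a large background sample. We give a short, elementary proof of both of their theorems, on asymptotic normality and on the rate of convergence. A least squares identity turns the estimator into one ordinary sample mean plus a nearly constant remainder. The sample mean has exactly their variance, and the remainder is the bias. The argument also shows that, at the single tail index $\gamma=1/2$, their variance formula needs an extra term when the background sample is only slightly larger than the sample of interest.

## 1. Introduction

We consider estimating the mean $\mu$ of a heavy-tailed law $F$ from independent observations $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_N\sim F_0$, where $F_0$ has the same tail index as $F$ and $N\gg n$. The estimator of Fithian & Wager (2015) keeps the $X_i$ below a threshold $t$. Above $t$ it substitutes the $Y_j$, reweighted so that a bounded statistic $T$ has the same average in the two tails. Those authors show that the estimator is asymptotically normal, and that it improves on the rate of Winsorization when $F$ has infinite variance.

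Theirs is the only earlier proof that we know. It requires a joint normal limit for three quantities: the mean below $t$, the exceedance frequency and the fitted tail mean. The last is treated by a limit theorem for the tilt parameter, the delta method and stable-law asymptotics. The bias then requires a separate second-order calculation.

Our proof replaces each $X_i$ above $t$ by its best linear predictor given $T$. Since the weights match the mean of $T$, the estimator is the average of these modified observations plus a weighted average of regression residuals. The residual is orthogonal to $T$, so tilting along $T$ hardly moves its mean. One scalar central limit theorem therefore suffices, and one moment bound controls both the bias and the remainder. We need no limit law for the tilt parameter, no stable laws and no second-order constants.

The regression device comes from survey calibration, where exponential tilting is known to be asymptotically equivalent to regression estimation (Deville & Särndal, 1992; Kim, 2010). The algebra behind our identity (3) is that used by Zhao & Percival (2017) for entropy balancing with a fixed population of finite variance. Removing a nuisance parameter by orthogonality goes back to Neyman (1959). Our comparison of two tails through Lipschitz functions is close to the Wasserstein approach of Bobbia et al. (2021), and the truncation used for the background sample is classical (Feller, 1971). Our contribution is to show that these tools suffice with a growing threshold, infinite variance and a misspecified tilt.

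## 2. Tail tilting as regression

### 2.1. The estimator

We measure exceedances in units of $t$. Let $P$ be the law of $X/t$ given $X>t$, and $Q$ the law of $Y/t$ given $Y>t$. Put
$$p=1-F(t),\qquad k=np,\qquad m=N\{1-F_0(t)\}.$$
Let $\hat p$ be the fraction of the $X_i$ exceeding $t$, and $\hat P$ the empirical law of the corresponding $X_i/t$. Let $\hat Q$ place mass $1/m$ at each $Y_j/t$ exceeding 1. We allow $N=\infty$, meaning that $\hat Q=Q$.

On this scale the sufficient statistic, with bandwidth $\kappa$, is
$$T(u)=\frac{u-1}{\kappa/t+u-1}\in[0,1),\qquad u\ge1 .$$
For a measure $\nu$, write $\nu h=\int h\,d\nu$, and let $u$ also denote the identity function. The tilt of $\nu$ is the probability measure $\nu_\eta$ given by $\nu_\eta h=\nu(he^{\eta T})/\nu(e^{\eta T})$. The estimator is
$$\hat\mu=\frac1n\sum_{X_i\le t}X_i+\hat p\,t\,\hat Q_{\hat\eta}u. \tag{1}$$

Fithian & Wager (2015, §2.3) define $\hat\eta$ by the matching equation $Q_{\hat\eta}T=\hat PT$. They approximate its solution by logistic regression, and their theory assumes that the resulting error is negligible. Accordingly, we let $\hat\eta$ be any statistic with
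$$Q_{\hat\eta}T=\hat PT+o_p(k^{-1/2}). \tag{2}$$
We check in §A.2 that this covers both the exact solution and the solution of the empirical equation $\hat Q_{\hat\eta}T=\hat PT$.

### 2.2. A least squares identity

Regress $u$ on $T$ under $P$:
$$b=\frac{\operatorname{cov}_P(u,T)}{\operatorname{var}_P(T)},\qquad a=Pu-b\,PT,\qquad r=u-a-bT .$$
Because $T$ is bounded, this requires only a finite mean. The residual satisfies $Pr=P(rT)=0$. Define
$$Z=\begin{cases}X,&X\le t,\\ t\{a+bT(X/t)\},&X>t,\end{cases}$$
and let $\bar Z$ be the average of $Z$ over $X_1,\ldots,X_n$. The exceedances contribute $\hat pt(a+b\hat PT)$ to $\bar Z$, so (1) can be written exactly as
$$\hat\mu=\bar Z+\hat p\,t\,\big\{Q_{\hat\eta}r+b\,(Q_{\hat\eta}T-\hat PT)+\Delta\big\},\qquad \Delta=\hat Q_{\hat\eta}u-Q_{\hat\eta}u. \tag{3}$$
The terms in braces are the mean residual, the matching error and the sampling error of the background.

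The variables $Z$ and $X$ have the same conditional mean on each of the events $X\le t$ and $X>t$. Hence $E(Z)=\mu$, and by the law of total variance $s^2=\operatorname{var}(Z)$ is
$$
\begin{aligned}
s^2={}&(1-p)\operatorname{var}(X\mid X\le t)+p\,\frac{\operatorname{cov}^2(T,X\mid X>t)}{\operatorname{var}(T\mid X>t)}\\
&+p(1-p)\{E(X\mid X>t)-E(X\mid X\le t)\}^2 .
\end{aligned}\tag{4}
$$
This is the variance formula in Theorem 1 of Fithian & Wager (2015).

## 3. Asymptotic theory for the mean

We assume that, for some $0<\gamma<1$ and positive $C,C_0,\beta,\beta_0$,
$$1-F(x)=Cx^{-1/\gamma}\{1+O(x^{-\beta})\},\qquad 1-F_0(x)=C_0x^{-1/\gamma}\{1+O(x^{-\beta_0})\} \tag{5}$$
as $x\to\infty$, and write $\beta_{\min}=\min(\beta,\beta_0)$. This is implied by the condition of Hall (1982) that Fithian & Wager use.

As in their proofs, the threshold $t=t(n)$ is deterministic and tends to infinity. They take $\kappa\sim t$; we need only a deterministic $\kappa$ with $\kappa/t$ bounded away from zero and infinity. We also assume $E(X^2;X<0)<\infty$, without which (4) is infinite. The proofs are in the Appendix.

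**Theorem 1.** *Let (5) hold, let $t=o(n^\gamma)$, and let $N/n^{1/\min(1,\,2-2\gamma)}\to\infty$. There is a deterministic sequence*
$$B=O\big(t^{1-1/\gamma-\beta_{\min}}\big)$$
*such that $(\hat\mu-\mu-B)/\sigma$ converges in distribution to a standard normal variable. Here $\sigma^2=s^2/n$, except when $\gamma=1/2$ and $N<\infty$, in which case*
$$\sigma^2=\frac{s^2}{n}+\frac{C^2\log N}{C_0N}. \tag{6}$$

No undersmoothing is assumed, so $B$ may be much larger than $\sigma$. The only departure from the original variance formula is the second term of (6), which §4 shows to be unavoidable.

Following Fithian & Wager, we measure the risk of $\hat\mu$ by that of its normal approximation, $\tilde E\{(\hat\mu-\mu)^2\}=B^2+\sigma^2$. We compare it with the Winsorized mean $\hat\mu_W=n^{-1}\sum_i\min(X_i,t)$. Since Theorem 1 already bounds the bias, it remains only to choose $t$.

**Theorem 2.** *Let (5) hold with $1/2<\gamma<1$, and let $N/n^{1/(2-2\gamma)}\to\infty$. With thresholds $t=n^{\gamma/(1+2\gamma\beta_{\min})}$ and $t=n^\gamma$ respectively,*
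$$\tilde E\{(\hat\mu-\mu)^2\}=O\big(n^{(2\gamma-2-2\gamma\beta_{\min})/(1+2\gamma\beta_{\min})}\big),\qquad E\{(\hat\mu_W-\mu)^2\}=O(n^{2\gamma-2}).$$
*In particular, these bounds hold at the optimal thresholds.*

## 4. An example at the boundary

Let $\gamma=1/2$, so that the condition on the background sample reads $N/n\to\infty$. We show in §A.3 that $s^2\sim2C\log t$. By (6), the original formula $\sigma^2\sim s^2/n$ therefore holds if and only if
$$n\log N=o(N\log t).$$
This is the case whenever $N\ge n\log n$, and whenever $t$ grows like a power of $n$.

It fails for $t=\log n$ and $N=\lceil n(\log n)^{1/2}\rceil$. Then $n\sigma^2/s^2\to\infty$, so no deterministic centring makes $n^{1/2}\hat\mu/s$ bounded in probability. Thus, at this one tail index, the growth condition of Fithian & Wager does not by itself make the background error negligible.

## Appendix. Proofs

### A.1. Notation

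Limits are taken as $n\to\infty$, and $\delta=t^{-\beta_{\min}}\to0$. The hypotheses give $k\to\infty$ and $k/m=O(n/N)\to0$. By (5), uniformly in $u\ge1$,
$$P(u,\infty)=u^{-1/\gamma}\{1+O(\delta)\},\qquad Q(u,\infty)=u^{-1/\gamma}\{1+O(\delta)\}. \tag{A1}$$
Thus $Pu$ and $Qu$ are bounded. Also $\operatorname{var}_P(T)\ge P[1,2]\,P(3,\infty)\{T(3)-T(2)\}^2$ is bounded away from zero. Hence $a$ and $b$ are bounded, and $Z=O(t)$ uniformly on $X\ge0$.

### A.2. Proof of Theorem 1

*The residual.* Let $h$ be one of $T$, $T^2$, $u$ and $uT$. Then $0\le h\le u$, and $h'$ is uniformly bounded because $T'(u)=O(u^{-2})$. By (A1),
$$Qh-Ph=\int_1^\infty h'(u)\{Q(u,\infty)-P(u,\infty)\}\,du=O(\delta).$$
Since $e^{-|\eta|}\le dQ_\eta/dQ\le e^{|\eta|}$, it follows that $Q_\eta h-Ph=O(|\eta|+\delta)$ uniformly in $|\eta|\le1$. By linearity, the same bound holds for $h=r$ and $h=rT$.

Now $(d/d\eta)Q_\eta h=Q_\eta(hT)-Q_\eta h\,Q_\eta T$ and $Pr=P(rT)=0$. Therefore
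$$\frac{d}{d\eta}Q_\eta T=\operatorname{var}_P(T)+O(|\eta|+\delta),\qquad |Q_\eta r|+\Big|\frac{d}{d\eta}Q_\eta r\Big|=O(|\eta|+\delta). \tag{A2}$$

The function $\eta\mapsto Q_\eta T$ is increasing, since its derivative is a variance. It equals $PT+O(\delta)$ at zero, and by (A2) its slope is bounded below by a positive constant on a fixed interval $[-\eta_0,\eta_0]$. So for large $n$ it takes the value $PT$ at a point $\eta^*=O(\delta)$.

For $h=1$ and $h=T$, the statistic $(\hat p/p)\hat Ph$ has mean $Ph$ and variance at most $1/k$. Hence $\hat p/p=1+O_p(k^{-1/2})$ and $\hat PT=PT+O_p(k^{-1/2})$. By (2), monotonicity and the slope bound, $\hat\eta=\eta^*+O_p(k^{-1/2})$. The second part of (A2) and the mean value theorem now give
$$Q_{\eta^*}r=O(\delta),\qquad Q_{\hat\eta}r=Q_{\eta^*}r+o_p(k^{-1/2}).$$
Set $B=pt\,Q_{\eta^*}r=O(pt\delta)$, which has the stated order. Then (2) and (3) yield
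$$\hat\mu=\bar Z+B+\hat pt\Delta+o_p(ptk^{-1/2}). \tag{A3}$$

*The sample mean.* For large $t$, the last term of (4) is at least $p(1-p)(t-\mu)^2$, so $pt^2=O(s^2)$. Consequently
$$ptk^{-1/2}=O(sn^{-1/2}),\qquad t=o(sn^{1/2}). \tag{A4}$$
The first term of (4) equals $\min_cE\{(X-c)^2;X\le t\}$. It is nondecreasing in $t$ and eventually positive, so $s$ is bounded away from zero.

On $X\ge0$ we have $|Z-\mu|=O(t)=o(sn^{1/2})$. On $X<0$ we have $Z=X$, which is square-integrable there and does not depend on $n$. Lindeberg's condition follows, so $n^{1/2}(\bar Z-\mu)/s$ is asymptotically standard normal. By (A3) and (A4), this proves the theorem whenever $\Delta=o_p(k^{-1/2})$, and in particular when $N=\infty$.

*The background.* The statistic $\hat Qh$ is a sum of $N$ independent terms, and has mean $Qh$ and variance at most $Q(h^2)/m$. Thus $E|\hat Qh-Qh|\le m^{-1/2}$ if $|h|\le1$. If $|h|\le u$, we split $h$ at $u=m^\gamma$ and use (A1) to get
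$$E|\hat Qh-Qh|\le\{Q(u^2;u\le m^\gamma)/m\}^{1/2}+2Q(u;u>m^\gamma)=O(\varepsilon),$$
where
$$\varepsilon=\begin{cases}m^{-\min(1/2,\,1-\gamma)},&\gamma\ne1/2,\\ (m^{-1}\log m)^{1/2},&\gamma=1/2.\end{cases}$$
The same bounds apply to every $hT^j$, and for $|\eta|\le1$
$$\big|(\hat Q-Q)(he^{\eta T})-(\hat Q-Q)h\big|\le|\eta|\sum_{j\ge1}\frac{|(\hat Q-Q)(hT^j)|}{j!}. \tag{A5}$$
The series has expectation $O(m^{-1/2})$ for $h=1$ and $h=T$, and $O(\varepsilon)$ for $h=u$. Since $Q(e^{\eta T})\ge e^{-1}$, taking ratios gives
$$\sup_{|\eta|\le1}|\hat Q_\eta T-Q_\eta T|=O_p(m^{-1/2}),\qquad \sup_{|\eta|\le1}|\hat Q_\eta u-Q_\eta u|=O_p(\varepsilon). \tag{A6}$$
In particular $\Delta=O_p(\varepsilon)$. For $\gamma\ne1/2$, put $\theta=\min(1,2-2\gamma)$. As $m\le N$,
$$k\varepsilon^2=(k/m)\,m^{1-\theta}=O(n/N^\theta)\to0 .$$
So $\Delta=o_p(k^{-1/2})$, which proves the theorem for $\gamma\neq1/2$.

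*The matching equations.* Finally we verify, for every $\gamma$, the claim made after (2). At $\eta=\pm\eta_0$, where we may take $\eta_0\le1$, the values of $Q_\eta T-PT$ have opposite signs and are bounded away from zero. By (A6) and continuity, each of the equations $Q_\eta T=\hat PT$ and $\hat Q_\eta T=\hat PT$ has its root in $[-\eta_0,\eta_0]$ with probability tending to one. Both roots satisfy (2), by (A6) and $m^{-1/2}=o(k^{-1/2})$.

### A.3. The extra term when $\gamma=1/2$

Here $m^{-1/2}=o(\varepsilon)$. Since $\hat\eta=o_p(1)$, inequality (A5) with $h=1$ and $h=u$ gives $\Delta=(\hat Q-Q)u+o_p(\varepsilon)$.

The range $u>m^{1/2}$ contributes $O_p(m^{-1/2})$ to $(\hat Q-Q)u$. The rest is a sum of $N$ independent centred terms, each bounded by $m^{-1/2}=o(\varepsilon)$. By (A1), their total variance is
$$m^{-1}\{Q(u^2;u\le m^{1/2})+O(1)\}\sim m^{-1}\log m=\varepsilon^2 .$$
By Lindeberg's theorem, $(\hat Q-Q)u/\varepsilon$ is asymptotically standard normal. It is independent of $\bar Z$, so (A3) and (A4) show that $\hat\mu-\mu-B$ is asymptotically normal with mean zero and variance
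$$\frac{s^2}{n}+(pt\varepsilon)^2\sim\frac{s^2}{n}+\frac{C^2\log m}{C_0N}.$$
Because $pt^2=O(1)$, we have $s^2=\int_0^t2x\{1-F(x)\}\,dx+O(1)\sim2C\log t$. Replacing $\log m$ by $\log N$ therefore changes the variance by $O(N^{-1}\log t)=o(s^2/n)$. This gives (6) and completes the proof of Theorem 1. ∎

### A.4. Proof of Theorem 2

For $\gamma>1/2$, condition (5) gives
$$E\{\min(X,t)^2\}=O(t^{2-1/\gamma}),\qquad \mu-E\{\min(X,t)\}=\int_t^\infty\{1-F(x)\}\,dx=O(t^{1-1/\gamma}).$$
Since $|Z|$ is at most a constant multiple of $|\min(X,t)|$, we also have $s^2=O(t^{2-1/\gamma})$. With the bound on $B$ from Theorem 1,
$$
\begin{aligned}
\tilde E\{(\hat\mu-\mu)^2\}&=O\big(n^{-1}t^{2-1/\gamma}+t^{2-2/\gamma-2\beta_{\min}}\big),\\
E\{(\hat\mu_W-\mu)^2\}&=O\big(n^{-1}t^{2-1/\gamma}+t^{2-2/\gamma}\big).
\end{aligned}
$$
In the first line take $t=n^{\gamma/(1+2\gamma\beta_{\min})}$, which is $o(n^\gamma)$ as Theorem 1 requires. In the second take $t=n^\gamma$. ∎
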